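# Optimal Dimension-Free Mean Tracking Rates for Hessian-Free Real-Time Sequential Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time sequential convex programming (RTSCP) follows the solution of a parametric nonlinear program with error $O(h)$, where $h$ bounds the parameter increments, if the convex subproblem is strongly regular and the Hessian of the Lagrangian is small in the Frobenius norm. We determine how far this order can be raised, with constants independent of the dimension, by methods that evaluate only the nonlinear constraint function and its Jacobian. Suppose that the two hypotheses and a $C^{2+\alpha}$ bound on that function hold uniformly near the solution path. With one evaluation per sample, made before the new parameter arrives, the optimal root mean square error over $1/h$ samples is then of order $h^{1+\alpha/(2\alpha+1)}$. It is attained by a secant variant of RTSCP that solves $O(\log(1/h))$ convex problems per sample. An example with a scalar parameter and $O(1/h)$ variables gives the matching lower bound, also for randomized methods.

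## 1 Introduction and motivation

Let $g:\mathbf R^n\to\mathbf R^m$ be a nonlinear function, $\Omega\subseteq\mathbf R^n$ a closed convex set, $c\in\mathbf R^n$ and $M\in\mathbf R^{m\times p}$. We study the problems

$$
\min_x\ c^Tx\quad\text{s.t.}\quad g(x)+M\xi=0,\quad x\in\Omega. \tag*{P$(\xi)$}
$$

After an initial value $\xi_0$, parameters $\xi_1,\dots,\xi_N$ arrive one at a time, with $h_k:=\|M(\xi_{k+1}-\xi_k)\|\le h$. After each arrival a method must return an approximation $z^k=(x^k,\lambda^k)$ of a KKT point $\bar z^k=(\bar x^k,\bar\lambda^k)$ of $\mathrm P(\xi_k)$. Its tracking error is $e_k:=\|z^k-\bar z^k\|$.

In nonlinear model predictive control, $\xi_k$ is a measured state subject to disturbances, so we assume no smoothness of the parameter sequence. Evaluating $g$ and its Jacobian $g'$ requires a simulation with sensitivities and is often the dominant cost. The real-time iteration [5] therefore does this in a *preparation phase*, before the measurement arrives. The *feedback phase*, between the arrival of $\xi_k$ and the output of $z^k$, is kept short.

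The RTSCP method of Tran Dinh, Savorgnan and Diehl [15] linearizes $g$ at $x^k$, keeps $\Omega$, and solves the resulting convex problem. Under strong regularity of that problem and a bound on the Frobenius norm of the Hessian of the Lagrangian, they prove

$$
e_{k+1}\le \omega_k e_k+c_kh_k,\qquad \omega_k\in(0,1),\quad c_k>0. \tag{1}
$$

With uniform constants this gives $e_k=O(h)$.

Higher orders are known with exact Hessians [6, 17], and for prediction from data that vary smoothly in time [2, 13]. The estimates in [16] allow approximate derivatives, whose accuracy enters as an assumption. In the other direction, Madden, Becker and Dall'Anese [9] prove a lower bound of order $h$ for methods whose iterates lie in the span of past gradients. In their model the whole objective changes at each sample, and Hessians are bounded only in the spectral norm. In $\mathrm P(\xi)$ the function $g$ is fixed, so a method can learn about it while tracking. We show that the Frobenius norm in [15] makes such learning possible at a dimension-free rate, and we find that rate.

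**Contribution.** For positive integers $q$ and $\mu$, a *$(q,\mu)$-method* is a measurable, possibly randomized procedure with the following properties.

1. It knows $c,M,\Omega,N,h,\xi_0,\bar z^0$ and the constants in the assumptions. Its memory and computation are unlimited.
2. It learns about $g$ only by evaluating $(g(x),g'(x))$ at points of its choice, at most $\mu N$ times in total.
3. It makes at most $q-1$ evaluations in each feedback phase. The others may be made at any other time, including offline.

RTSCP is a $(1,1)$-method. We measure accuracy by

$$
\mathcal E_q:=\Big(\frac1N\sum_{k=1}^N e_k^{2/q}\Big)^{q/2}, \tag{2}
$$

which for $q=1$ is the root mean square error. Suppose that the hypotheses of [15] and a $C^{2+\alpha}$ bound on $g$ hold uniformly near the path, as stated in (A1)–(A4) below. For $N=1/h$ and fixed $\mu\ge q$, we prove that the best dimension-free guarantee for $(q,\mu)$-methods is

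$$
\mathcal E_q\asymp h^{1+q\beta},\qquad \beta:=\frac{\alpha}{2\alpha+1}.
$$

For a Lipschitz Hessian and $q=1$ the optimal order is thus $4/3$. Each evaluation in the feedback phase adds $\beta$ to the order. A fixed number of further evaluations in each preparation phase adds nothing.

The upper bound uses $O(\log(1/h))$ convex subproblems per evaluation. The lower bound holds at a fixed fraction of the samples, in a dimension of order $h^{-2\beta}\le 1/h$. We also show that the order $1$ of RTSCP is optimal if $g''$ is merely bounded, if the Frobenius norm is replaced by the spectral norm, or if a deterministic method must be accurate at every sample.

Several of our tools are known. The one-step analysis of Broyden's update is from [4]. For a fixed problem, dimension-free superlinear convergence under Hilbert–Schmidt or compactness conditions is studied in [1, 7]. Comparison with a moving target is the dynamic regret argument of [18], which Jiang, Mokhtari and Patitucci [8] apply to Hessian approximations. They compare with the Hessian itself, and their bound on its variation in the Frobenius norm contains a factor $\sqrt n$. We construct a different comparison sequence, which removes this factor and exploits every order of smoothness. The lower bound combines localized bumps, as in nonparametric estimation [14], with conditioning of rotation-invariant random matrices on matrix–vector products [3, 11].

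Section 2 describes the method, Section 3 proves its contraction estimate, and Section 4 constructs the worst-case examples.

## 2 The secant RTSCP method

The method maintains a matrix $B_k\in\mathbf R^{n\times n}$ that corrects the cost vector of the RTSCP subproblem. It has two parameters: a radius $\kappa>0$, taken from (A4) below, and an integer $J\ge1$.

**Initialization.** Choose $z^0$, evaluate $g$ and $g'$ at $x^0$, and put $B_0:=0$.

**Iteration** ($k=0,1,\dots$).

1. *Feedback.* Receive $\xi_{k+1}$ and put $\zeta^0:=z^k$, $u^0:=x^k$. For $j=1,\dots,J$ compute a KKT point $\zeta^j$, with primal part $u^j$, of
$$
\min_{x\in\Omega}\ \big(c+B_k(u^{j-1}-x^k)\big)^Tx\quad\text{s.t.}\quad g(x^k)+g'(x^k)(x-x^k)+M\xi_{k+1}=0. \tag{3}
$$
Output $z^{k+1}:=\zeta^J$.

2. *Preparation.* Evaluate $g$ and $g'$ at $x^{k+1}$. With $s_k:=x^{k+1}-x^k$ and $y_k:=(g'(x^{k+1})-g'(x^k))^T\lambda^{k+1}$, put
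$$
\tilde B_k:=B_k+\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2},\qquad B_{k+1}:=\frac{\kappa\,\tilde B_k}{\max\{\kappa,\|\tilde B_k\|_F\}}. \tag{4}
$$
If $s_k=0$, put $B_{k+1}:=B_k$.

*Remark 1.* For $J=1$ the iterates are those of RTSCP. For larger $J$, all problems (3) of one iteration have the same feasible set and need no further evaluation of $g$.

*Remark 2.* The update (4) is Broyden's update followed by projection onto a Frobenius ball. The matrix $B_k$ may be nonsymmetric or indefinite. Problem (3) is convex regardless, since $B_k$ enters only its linear cost.

## 3 Contraction estimate for secant RTSCP

We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear maps, and $\mathcal B(z,r)$ for a closed ball. Let $K:=\Omega\times\mathbf R^m$, let $N_K$ be its outward normal cone, and put

$$
\varphi(z;\xi):=\begin{pmatrix}c+g'(x)^T\lambda\\ g(x)+M\xi\end{pmatrix},\qquad
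\hat\varphi(z;u,\xi):=\begin{pmatrix}c+g'(u)^T\lambda\\ g(u)+g'(u)(x-u)+M\xi\end{pmatrix}.
$$

The KKT points of $\mathrm P(\xi)$ solve $0\in\varphi(z;\xi)+N_K(z)$. The Hessian of the Lagrangian is $E_g(z):=\sum_i\lambda_i\nabla^2g_i(x)$.

Fix positive constants $\alpha,\gamma,\kappa,L,r$ with $\theta:=\gamma\kappa<1$, and let $\nu:=\lceil\alpha\rceil$. We require the following for all $k$.

**(A1)** The point $\bar z^k$ is a KKT point of $\mathrm P(\xi_k)$, with $\|\bar\lambda^k\|\le L$, $\|\bar z^{k+1}-\bar z^k\|\le Lh_k$ and $h_k\le h$.

**(A2)** On $\mathcal B(\bar x^k,r)$, the derivatives of $g$ of orders $2,\dots,\nu+1$ exist and have norm at most $L$. The last of them is Hölder continuous with exponent $\alpha+1-\nu$ and constant $L$.

**(A3)** For $\|\delta\|\le r$, the inclusion $\delta\in\hat\varphi(z;\bar x^k,\xi_k)+N_K(z)$ has a unique solution $\psi_k(\delta)$, and $\psi_k$ is Lipschitz continuous with constant $\gamma$.

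**(A4)** $\|E_g(z)\|_F\le\kappa$ for all $z\in\mathcal B(\bar z^k,r)$.

Assumption (A1) selects a branch of KKT points, and its Lipschitz bound is proved locally in [15]. Assumption (A3) is strong regularity [12] of the Hessian-free subproblem. The solution set in (A3) is convex, so local uniqueness implies uniqueness. In [15], (A4) is imposed only at $\bar z^k$; by continuity it then holds on a ball with a slightly larger $\kappa$. What we add is that the constants are uniform in $k$, and the Hölder condition in (A2). The case $\alpha=1$ is that of a Lipschitz Hessian.

Below, $C$ denotes a positive constant that may change from line to line. It depends only on $\alpha,\gamma,\kappa,L,r$, and on $q,\mu$ where these occur. In particular it does not depend on $n,m,p,N,h$ or $\Omega$. The same applies to $C_1,C_2$ and to the threshold in "$h$ sufficiently small".

**Theorem 1 (Contraction estimate).** *Suppose that (A1)–(A4) hold with $h$ sufficiently small, that $e_0\le h$, and that $J\ge\ln(1/h)/(1-\theta)$. Then each problem (3) has a unique KKT point, $e_k\le Ch$ for all $k$, and*

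$$
e_{k+1}\le\omega_k\,(e_k+Lh_k), \tag{5}
$$

*where the factors $\omega_k\ge0$ satisfy, on every set $I$ of $j$ consecutive indices,*

$$
\frac1j\sum_{k\in I}\omega_k^2\le C\Big(\frac1j+h^{2\beta}\Big). \tag{6}
$$

Thus both constants in (1) can be made $O(h^\beta)$ on average.

*Proof.* Part 1 bounds the error of one iteration by the secant error

$$
\eta_k:=\|y_k-B_ks_k\|/\|s_k\|\qquad(\eta_k:=0\text{ if }s_k=0).
$$

Part 2 constructs matrices that are close to the Hessians and vary slowly in the Frobenius norm. Part 3 compares $B_k$ with these matrices. Throughout, $a_k:=e_k+Lh_k$, with $h_N:=0$, and $\vartheta:=(1+\theta)/2$. Note that $\vartheta^J\le\sqrt h$.

**Part 1.** Let $\Lambda:=2/(1-\theta)$ and choose $\bar a>0$ with

$$
\gamma L(\Lambda+1)\bar a\le(1-\theta)/2,\qquad \Lambda\bar a<r\min\{1,\gamma\}.
$$

Assume that $a:=a_k\le\bar a$. Abbreviate $\bar z:=\bar z^{k+1}$, $\xi:=\xi_{k+1}$, $\psi:=\psi_{k+1}$ and $D:=\mathcal B(\bar z,\Lambda a)$. Then $\|z^k-\bar z\|\le a$ and $\psi(0)=\bar z$.

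*Step 1.1. The subproblems.* The map $\delta(z):=\hat\varphi(z;\bar x,\xi)-\hat\varphi(z;x^k,\xi)$ is affine. By (A2) and (A4), its linear part has norm at most $La$, and $\|\delta(\bar z)\|\le\kappa a+La^2$. For $z,\zeta\in D$, where $\zeta$ has primal part $u$, define

$$
\delta(z,\zeta):=\delta(z)-\big(B_k(u-x^k),\,0\big).
$$

Since $\|B_k\|\le\kappa$,

$$
\gamma\|\delta(z,\zeta)\|\le\big(\theta(\Lambda+2)+\gamma L(\Lambda+1)a\big)a\le\Lambda a<\gamma r. \tag{7}
$$

Hence $z\mapsto\psi(\delta(z,\zeta))$ maps $D$ into itself, with Lipschitz constant $\gamma La\le(1-\theta)/3$. Its fixed point $S(\zeta)$ is a KKT point of (3) with $u^{j-1}=u$.

By the strict inequality in (7), any KKT point $z'$ sufficiently close to $S(\zeta)$ solves the same fixed-point equation. So $\|z'-S(\zeta)\|\le\gamma La\|z'-S(\zeta)\|$, and $z'=S(\zeta)$. The KKT points of a convex problem form a convex set, so $S(\zeta)$ is the only one.

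The map $S:D\to D$ has Lipschitz constant at most $\theta/(1-\gamma La)\le3\theta/(2+\theta)\le\vartheta$. Therefore all $\zeta^j$ lie in $D$, and

$$
\|s_k\|\le(\Lambda+1)a,\qquad\|u^J-u^{J-1}\|\le\vartheta^{J-1}(\Lambda+1)a.
$$

For the plain RTSCP step $\zeta^1=\psi(\delta(\zeta^1))$ we also obtain

$$
\|\zeta^1-\bar z\|\le\big(\theta+\gamma L(\Lambda+1)a\big)a\le\vartheta a. \tag{8}
$$

This recovers (1). So far we have used only $\|g''\|\le L$ from (A2) and only the spectral bound $\|E_g\|\le\kappa$ from (A4).

*Step 1.2. The residual.* We have $z^{k+1}=\psi(\delta(z^{k+1},\zeta^{J-1}))$ and

$$
\delta(z^{k+1},\zeta^{J-1})=\big[\hat\varphi(z^{k+1};\bar x,\xi)-\varphi(z^{k+1};\xi)\big]+R,
$$

where

$$
R:=\begin{pmatrix}y_k-B_ks_k+B_k(u^J-u^{J-1})\\ g(x^{k+1})-g(x^k)-g'(x^k)s_k\end{pmatrix}.
$$

The bracket has norm at most $\kappa e_{k+1}+Le_{k+1}^2$, and $e_{k+1}\le\Lambda a$. Thus $e_{k+1}\le\vartheta e_{k+1}+\gamma\|R\|$. The bounds of Step 1.1 now give

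$$
e_{k+1}\le C\big(\eta_k+\sqrt h+a_k\big)a_k. \tag{9}
$$

**Part 2.** Put $\ell:=h^{1/(2\alpha+1)}$, $\varepsilon:=\ell^\alpha=h^\beta$ and $T:=\lfloor\ell/h\rfloor=\lfloor\varepsilon^{-2}\rfloor$. We construct matrices $F_0,\dots,F_N$ such that

$$
\|F_k\|_F\le\kappa,\qquad\|F_k-E_g(\bar z^k)\|\le C\varepsilon,\qquad\sum_{k\in I}\|F_{k+1}-F_k\|_F\le C(1+j\varepsilon^2) \tag{10}
$$

for every set $I$ of $j$ consecutive indices.

Divide the indices into consecutive blocks of length $T$, the last possibly shorter. It suffices to obtain the first two bounds together with total variation at most $C$ within each block. Indeed, a jump between blocks is at most $2\kappa$, and the sum in (10) involves at most $2+j/T$ blocks.

Fix a block with first index $k_0$. Its KKT points lie in $\mathcal B(\bar z^{k_0},L\ell)$, and $2L\ell\le r$ for small $h$.

*Step 2.1. A polynomial approximation.* In the formula for $E_g(z)$, replace $g''$ by its Taylor polynomial of degree $\nu-1$ at $\bar x^{k_0}$. The result $P(z)$ is a matrix polynomial of degree at most $\nu$. By (A1) and (A2), $\|P-E_g\|\le C\varepsilon$ on $\mathcal B(\bar z^{k_0},2L\ell)$. Introduce the norm

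$$
\|A\|_\varepsilon:=\min\{\|A'\|_F+\varepsilon^{-1}\|A''\|:\ A=A'+A''\}.
$$

By (A4), $\|P\|_\varepsilon\le C$ on this ball.

Let $z\in\mathcal B(\bar z^{k_0},L\ell)$ and $\|v\|=1$. By Lagrange interpolation, the derivative of $t\mapsto P(z+tL\ell v)$ at $0$ is a fixed linear combination of its values at $\nu+1$ fixed points of $[-1,1]$. Hence $\|P'(z)v\|_\varepsilon\le C/\ell$. Within the block we can therefore write

$$
P(\bar z^{k+1})-P(\bar z^k)=A_k'+A_k'',\qquad\|A_k'\|_F\le C/T,\quad\|A_k''\|\le C\varepsilon/T.
$$

Define $G_k:=P(\bar z^{k_0})+\sum_{k_0\le i<k}A_i'$. These matrices have total Frobenius variation at most $C$ in the block, and $\|G_k-E_g(\bar z^k)\|\le C_1\varepsilon$.

*Step 2.2. Restoring the Frobenius bound.* Let $\Pi$ be the projection, in the Frobenius inner product, onto the convex set $\{A:\|A\|\le C_1\varepsilon\}$. Put $F_k:=G_k-\Pi(G_k)$. This set contains $G_k-E_g(\bar z^k)$, so

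$$
\|F_k\|_F\le\|E_g(\bar z^k)\|_F\le\kappa.
$$

Also $\|F_k-E_g(\bar z^k)\|\le2C_1\varepsilon$. The map $\mathrm{Id}-\Pi$ is nonexpansive, so the variation does not increase. This proves (10).

**Part 3.** Let $a^*:=\ell^{\max\{1,\alpha\}}$. Then $a^*\le\varepsilon$, $(a^*)^{\min\{1,\alpha\}}=\varepsilon$, and $h/a^*\to0$ as $h\to0$. For small $h$ we thus have $a_0\le a^*\le\bar a$. Suppose inductively that $a_i\le a^*$ for all $i\le k$.

*Step 3.1. The secant errors.* For $i\le k$,

$$
y_i=\int_0^1E_g(x^i+ts_i,\lambda^{i+1})\,s_i\,dt.
$$

By Part 1, the arguments of $E_g$ lie within $Ca^*$ of $\bar z^i$. By (A1) and (A2), the Hessians there differ from $E_g(\bar z^i)$ by at most $C(a^*)^{\min\{1,\alpha\}}$ in norm. With (10) this gives $\|y_i-F_is_i\|\le C\varepsilon\|s_i\|$.

If $s_i\ne0$, put $v:=s_i/\|s_i\|$. Then

$$
\tilde B_i-F_i=(B_i-F_i)(\mathrm{Id}-vv^T)+\frac{(y_i-F_is_i)v^T}{\|s_i\|}.
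$$

The two terms are orthogonal in the Frobenius inner product, so

$$
\|\tilde B_i-F_i\|_F^2\le\|B_i-F_i\|_F^2-\|(B_i-F_i)v\|^2+C\varepsilon^2.
$$

Moreover, $\eta_i^2\le2\|(B_i-F_i)v\|^2+C\varepsilon^2$. Since $\|F_i\|_F\le\kappa$, the projection in (4) does not increase the distance to $F_i$. It follows that

$$
\tfrac12\eta_i^2\le\|B_i-F_i\|_F^2-\|B_{i+1}-F_{i+1}\|_F^2+4\kappa\|F_{i+1}-F_i\|_F+C\varepsilon^2.
$$

This also holds when $s_i=0$.

By (9) and $\sqrt h\le\varepsilon$, the estimate (5) holds for $i\le k$ with $\omega_i:=C(\eta_i+\varepsilon)$. Summing the last display and using (10), we obtain

$$
\sum_{i\in I}\omega_i^2\le C_2(1+j\varepsilon^2)
$$

for every set $I\subseteq\{0,\dots,k\}$ of $j$ consecutive indices.

*Step 3.2. Closing the induction.* Take $h$ so small that $C_2\varepsilon^2\le1/4$. By the arithmetic–geometric mean inequality, a product of $j$ consecutive factors $\omega_i$ is at most $(C_2/j+1/4)^{j/2}$. Since $a_{i+1}\le\omega_ia_i+Lh$ and $a_0\le(1+L)h$,

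$$
a_{k+1}\le(1+L)h\Big(1+\sum_{j\ge1}(C_2/j+1/4)^{j/2}\Big)\le Ch.
$$

For small $h$ this is at most $a^*$. The induction is complete, and it has established $e_k\le Ch$, (5) and (6). $\square$

**Corollary 1.** *Under the assumptions of Theorem 1, let $N\ge h^{-2\beta}$. Perform $q$ iterations of secant RTSCP for each parameter and output the last iterate. This is a deterministic $(q,q)$-method, and*

$$
\mathcal E_q\le Ch^{1+q\beta}.
$$

*Proof.* The evaluation at the last iterate is made after the output, so only $q-1$ evaluations fall in the feedback phase. Apply Theorem 1 to the sequence in which each of $\xi_1,\dots,\xi_N$ is repeated $q$ times. Repeated parameters have zero increments, so the error at sample $k$ satisfies $e_k\le Ch\,\omega_{(k-1)q}\cdots\omega_{kq-1}$. Hence

$$
e_k^{2/q}\le Ch^{2/q}\sum_{i=(k-1)q}^{kq-1}\omega_i^2.
$$

Sum over $k$ and use (6). $\square$

## 4 Worst-case example: a scalar parameter and hidden rotations

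In this section $h=1/N$. The constants in (A1)–(A4) are arbitrary subject to $\gamma\ge\gamma_0$, $L\ge L_0$ and $r\le1/2$, where $\gamma_0$ and $L_0$ are absolute constants fixed in Step 1.1 below. In particular, $\kappa$ may be arbitrarily small.

**Theorem 2 (Lower bound).** *Fix $\alpha>0$, $q$ and $\mu$, and let $N$ be sufficiently large. For every $(q,\mu)$-method there is an instance satisfying (A1)–(A4), with $p=1$, $m=2$, $n\le Ch^{-2\beta}$ and increasing parameters, on which the expected number of samples with*

$$
\|x^k-\bar x^k\|\ge h^{1+q\beta}/C
$$

*is at least $N/C$. In particular, $\mathbb E\,\mathcal E_q\ge h^{1+q\beta}/C$.*

*Proof.* Part 1 constructs a random instance. At each sample its solution makes an excursion of size proportional to $h$ in a new direction, and $g$ passes this direction through $q$ unknown rotations. Part 2 shows that the rotations are replaced before the method can learn them. Part 3 chooses the scales.

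**Part 1.**

*Step 1.1. A family of regular problems.* Let $x=(u,\sigma,\tau)$, where $u=(t,w)$, $t\in\mathbf R^p$ and $\sigma,\tau\in\mathbf R$. Consider

$$
c^Tx=\sigma+\tau,\qquad\Omega=\{x:\sigma\ge f(u)\},\qquad g(x)+M\xi=\begin{pmatrix}t-\xi\\ \Phi(u)-\tau\end{pmatrix}. \tag{11}
$$

Suppose that $\|\xi\|\le1$ and that $f,\Phi$ are smooth, with

$$
\nabla f(0)=\nabla\Phi(0)=0,\quad0\preceq\nabla^2f\preceq2\,\mathrm{Id},\quad\nabla^2_{ww}f\succeq\tfrac12\mathrm{Id},\quad\|\nabla^2\Phi\|\le\tfrac14. \tag{12}
$$

The KKT point is unique. Its component $\bar w$ minimizes the $\frac14$-strongly convex function $(f+\Phi)(\xi,\cdot)$, and

$$
\bar t=\xi,\quad\bar\sigma=f(\bar u),\quad\bar\tau=\Phi(\bar u),\quad\bar\lambda_1=-\nabla_t(f+\Phi)(\bar u),\quad\bar\lambda_2=1.
$$

By (12), $\bar w$ is a $9$-Lipschitz function of $\xi$ that vanishes at $0$. So $\bar u$ and the gradients at $\bar u$ are bounded by absolute constants. This gives (A1) with an absolute constant $L_0\ge1$.

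At boundary points of $\Omega$ the normals are $\lambda_0(\nabla f(u),-1,0)$ with $\lambda_0\ge0$. For $\delta=(\delta_t,\delta_w,\delta_\sigma,\delta_\tau,\delta_1,\delta_2)$ with $\|\delta\|\le1/2$, the inclusion in (A3) is therefore equivalent to

$$
\begin{gathered}
\lambda_0=1-\delta_\sigma,\qquad\lambda_2=1-\delta_\tau,\qquad t=\xi+\delta_1,\\
\lambda_0\nabla_wf(t,w)=\delta_w-\lambda_2\nabla_w\Phi(\bar u),\qquad\sigma=f(u),\\
\lambda_1=\delta_t-\lambda_0\nabla_tf(u)-\lambda_2\nabla_t\Phi(\bar u),\qquad\tau=\Phi(\bar u)+\nabla\Phi(\bar u)^T(u-\bar u)-\delta_2.
\end{gathered}
$$

Since $\lambda_0\ge1/2$ and $f(t,\cdot)$ is $\frac12$-strongly convex, these equations determine the unknowns one after another. By (12), each unknown is Lipschitz in $\delta$ with an absolute constant. This gives (A3) with an absolute $\gamma_0$.

Finally, $\|E_g(z)\|_F=|\lambda_2|\,\|\nabla^2\Phi(u)\|_F$, and $|\lambda_2|\le3/2$ on $\mathcal B(\bar z,r)$. Thus (A2) and (A4) reduce to bounds on $\Phi$.

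*Step 1.2. The random instance.* Let $T$ be an integer with $q\le T\le N/4$, and let $\varepsilon>0$. Both are chosen in Part 3. Put

$$
W:=60\mu,\quad d:=2TW,\quad\Delta:=\frac h{2W},\quad\ell:=Th,\quad b_0:=\Big\lfloor\frac N{4T}\Big\rfloor\ge\frac N{8T}.
$$

Let $t\in\mathbf R$ and $w=(w_0,\dots,w_q)$ with $w_j\in\mathbf R^d$. Denote the coordinate vectors of $\mathbf R^d$ by $\mathbf e_i$, with indices read modulo $d$. The parameters are $\xi_0=0$ and

$$
\xi_k=i_k\Delta,\qquad i_k\text{ uniform on }\{(k-1)W+1,\dots,kW\}.
$$

They increase, lie in $[0,1/2]$, and have increments at most $h$.

Fix a smooth function $\chi(u)=\chi_0(\|u\|^2)$ that equals $1$ for $\|u\|\le3/4$ and $0$ for $\|u\|\ge7/8$. Each of its derivatives is bounded independently of the dimension. With $t_b:=(2b-1)\ell$, define

$$
f(u):=\tfrac12\|u\|^2-\varepsilon_1\Delta\sum_{i\ge1}\chi\Big(\frac{2(t-i\Delta,\,w)}{\Delta}\Big)\,\mathbf e_i^Tw_0, \tag{13}
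$$

$$
\Phi(u):=\varepsilon\sum_{b=1}^{b_0}\chi\Big(\frac{(t-t_b,\,w)}{\ell}\Big)\sum_{j=1}^qw_j^TU_{b,j}w_{j-1}. \tag{14}
$$

Here the $U_{b,j}$ are uniformly distributed orthogonal $d\times d$ matrices, and all $U_{b,j}$ and $i_k$ are independent. The set $\Omega$ and the point $\bar z^0$ are not random.

In each of (13) and (14) the bumps have disjoint supports. By scaling, the Hessian of the second term in (13) is bounded by an absolute multiple of $\varepsilon_1$. Fix an absolute $\varepsilon_1\in(0,1/8]$ that makes this bound at most $1/2$. The quadratic forms in (14) have Hessians of norm at most $2$, so scaling also gives

$$
\|D^j\Phi\|\le K_j\,\varepsilon\,\ell^{2-j}\qquad(j\ge2), \tag{15}
$$

where $K_j$ depends only on $j$. Hence (12) holds for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/8$ is absolute.

*Step 1.3. The solution.* Call sample $k$ *central for block $b$* if $(4b-3)T<k\le(4b-1)T$. In that case $|\xi_k-t_b|\le\ell/2$. Put

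$$
v_0:=\mathbf e_{i_k},\qquad v_j:=U_{b,j}v_{j-1}\quad(1\le j\le q).
$$

For $\|w\|\le3\Delta/8$,

$$
(f+\Phi)(\xi_k,w)=\tfrac12\xi_k^2+\tfrac12\|w\|^2-\varepsilon_1\Delta\,v_0^Tw_0+\varepsilon\sum_{j=1}^qw_j^TU_{b,j}w_{j-1}.
$$

Let $A$ be the adjacency matrix of the path on $\{0,\dots,q\}$, and let $\pi:=(\mathrm{Id}+\varepsilon A)^{-1}(1,0,\dots,0)^T$. The gradient of the quadratic above vanishes at $w_j=\varepsilon_1\Delta\pi_jv_j$. Since $\|\pi\|\le2$, this point has norm at most $\Delta/4$. By strong convexity it is the minimizer $\bar w$.

Cramer's rule and Hadamard's inequality give

$$
\bar w_q=\varepsilon_1\Delta\,\pi_qv_q,\qquad|\pi_q|=\frac{\varepsilon^q}{\det(\mathrm{Id}+\varepsilon A)}\ge\varepsilon^q. \tag{16}
$$

**Part 2.**

*Step 2.1. What the evaluations disclose.* Charge an evaluation to block $b$ if $|t-t_b|<\ell$. Its result is determined by the products $U_{b,j}w_{j-1}$ and $U_{b,j}^Tw_j$ for $1\le j\le q$, and we disclose all of them. An evaluation charged to no block carries no information.

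Let $V_{b,j}$ be the span of the vectors $y$ for which a pair $(y,U_{b,j}y)$ has been disclosed. A product $U^Tw$ counts as the pair $(U^Tw,w)$. By the *history* we mean the random seed of the method, the parameters received and the products disclosed.

Given the history, the matrices are independent, and each is uniform among the orthogonal matrices consistent with its disclosed pairs. To see this, use induction on the number of products. Suppose that $Uy$ is disclosed next. Right multiplication by an orthogonal map that fixes $V$ and $y$ pointwise changes neither the conditional law of $U$ nor the value $Uy$. These maps act transitively on the matrices consistent with the new history, so the new conditional law is uniform. The other matrices are unaffected. For $U^Ty$, apply the same argument to $U^T$.

Consequently, if $y$ is determined by the history, then

$$
Uy=y'+\operatorname{dist}(y,V)\,\Theta, \tag{17}
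$$

where $y'$ is determined by the history and $\Theta$ is uniform on the unit sphere of $(UV)^\perp$.

*Step 2.2. The preparation phases.* Call a block *light* as long as at most $16\mu T$ evaluations have been charged to it. At the end of the run at most $N/(16T)$ blocks are not light, so at least $N/(16T)$ are light. In a light block, $\dim V_{b,j}\le32\mu T\le d/3$.

For a sample $k$ central for block $b$, let $\mathcal A_k$ be the event that $b$ is light when $\xi_k$ arrives. Let $\rho_{k,0}:=\operatorname{dist}(\mathbf e_{i_k},V_{b,1})$ at that moment.

The index $i_k$ is independent of the earlier history. So in $\mathbb E[1_{\mathcal A_k}\rho_{k,0}^2]$ we may replace $\rho_{k,0}^2$ by its average over the $W$ possible indices. As $k$ runs through the $2T$ central samples of a block, these indices cover each coordinate vector exactly once.

The spaces $V_{b,1}$ only grow, and a block that is light at the end was always light. Since $\sum_{i=1}^d\operatorname{dist}(\mathbf e_i,V)^2=d-\dim V$, we obtain

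$$
\sum_{k\text{ central}}\mathbb E\big[1_{\mathcal A_k}\rho_{k,0}^2\big]\ge\frac N{16T}\cdot\frac{2d}{3W}=\frac N{12}. \tag{18}
$$

*Step 2.3. One feedback phase.* Fix a central sample $k$, work on $\mathcal A_k$, and drop the index $b$. The feedback phase consists of $q-1$ rounds, each with at most one evaluation. In round $j$, after the method has chosen its point, disclose in this order:

1. the products of this evaluation that involve $U_{j+1}$;
2. the additional product $v_j=U_jv_{j-1}$;
3. the remaining products of this evaluation.

The additional products serve only the analysis of this one sample. They do not alter the run of the method or the bound (18). During these rounds, all spaces $V_j$ have dimension at most $32\mu T+2q\le d/3$.

Let $\rho_{k,j}:=\operatorname{dist}(v_j,V_{j+1})$ at the end of round $j$. Just before item 2, the space $V_j$ is still as at the end of round $j-1$, while $V_{j+1}$ is already as at the end of round $j$. By (17),

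$$
v_j=y'+\rho_{k,j-1}\Theta,
$$

where $\Theta$ is uniform on the unit sphere of a space of dimension at least $2d/3$. The vector $\Theta$ has mean zero, and its projection onto $V_{j+1}$ has expected squared norm at most $(d/3)/(2d/3)=1/2$. So the conditional expectation of $\rho_{k,j}^2$ is at least $\rho_{k,j-1}^2/2$. With $\varepsilon_2:=2^{-q}/12$, (18) now gives

$$
\sum_{k\text{ central}}\mathbb E\big[1_{\mathcal A_k}\rho_{k,q-1}^2\big]\ge2\varepsilon_2N.
$$

Since $\rho_{k,q-1}\le1$, the expected number of central samples for which $\mathcal A_k$ holds and $\rho_{k,q-1}^2\ge\varepsilon_2$ is at least $\varepsilon_2N$.

*Step 2.4. The output.* The point $x^k$ is determined by the history at the end of round $q-1$. Given that history, $v_q=y'+\rho_{k,q-1}\Theta$, and $\Theta$ has the same law as $-\Theta$. By (16), with conditional probability at least $1/2$,

$$
\|x^k-\bar x^k\|\ge\varepsilon_1\Delta\,\varepsilon^q\rho_{k,q-1}.
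$$

Hence the expected number of samples with

$$
\|x^k-\bar x^k\|\ge\frac{\varepsilon_1\sqrt{\varepsilon_2}}{2W}\,h\,\varepsilon^q \tag{19}
$$

is at least $\varepsilon_2N/2$. By Fubini's theorem, this remains true for some fixed realization of the matrices and parameters, with the expectation taken over the method alone.

**Part 3.** Choose $T:=\lceil h^{-2\beta}\rceil$, which lies between $q$ and $N/4$ for large $N$. Then

$$
n=(q+1)d+3\le Ch^{-2\beta},\qquad\ell^\alpha\ge h^\beta.
$$

By (15) and $\ell\le1$, the derivatives of $\Phi$ of orders $2,\dots,\nu+1$ are bounded by $C\varepsilon\ell^{-\alpha}$. Also

$$
\|D^{\nu+1}\Phi(u)-D^{\nu+1}\Phi(u')\|\le C\varepsilon\ell^{1-\nu}\min\Big\{1,\frac{\|u-u'\|}\ell\Big\}\le C\varepsilon\ell^{-\alpha}\|u-u'\|^{\alpha+1-\nu},
$$

and $\|\nabla^2\Phi\|_F\le K_2\varepsilon\sqrt n$. So (A2) and (A4) hold for every realization if $\varepsilon$ is a sufficiently small constant multiple of $h^\beta$. Then (19) is the first assertion.

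If $X\in[0,1]$ is the fraction of samples that satisfy (19), then $\mathcal E_q\ge X^{q/2}h^{1+q\beta}/C$. The second assertion follows from $\mathbb EX^{q/2}\ge\mathbb EX^q\ge(\mathbb EX)^q$. $\square$

Other choices of $T$ and $\varepsilon$ show what each hypothesis contributes.

**Corollary 2.** *The conclusions of Theorem 2 hold in the following variants.*

*(a) If (A2) is weakened to $\|g''\|\le L$, they hold with error $h/C$ and $n\le C$.*

*(b) If (A4) is stated in the spectral norm, they hold with error $h/C$, quadratic $g$ and $n\le C/h$.*

*(c) Under (A1)–(A4), they hold with error $h^{1+q/2}/C$, quadratic $g$ and $n\le C/h$.*

*In cases (a) and (b), RTSCP has the optimal order.*

*Proof.* For (a), take $T=q$ and a small constant $\varepsilon$. For (b) and (c), take $T=\lfloor N/4\rfloor$, so that $b_0=1$. Delete the factor $\chi$ from (14) and charge every evaluation to the single block. Parts 1 and 2 still apply. Take a small constant $\varepsilon$ in (b), and a small constant multiple of $\sqrt h$ in (c). The last assertion follows from (8). $\square$

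By (c), second-order accuracy is impossible for $q=1$ with dimension-free constants, however smooth $g$ is.

Finally, the average in Corollary 1 cannot be replaced by a maximum for any deterministic method. The proof is a resisting-oracle argument in the manner of [10].

**Theorem 3.** *For every deterministic $(q,\mu)$-method there is an instance satisfying (A1)–(A4), with quadratic $g$, a vector parameter and $n\le CN$, such that $\|x^N-\bar x^N\|\ge h/C$.*

*Proof.* Use (11) with $t,w\in\mathbf R^{\mu N+q+1}$ and

$$
f(u)=\tfrac12\|w-t\|^2,\qquad\Phi(u)=\varepsilon\sum_{j=1}^q(v_j^Tw)(v_{j-1}^Tw),\qquad\varepsilon:=\min\Big\{\frac18,\frac{\kappa}{3\sqrt q}\Big\},
$$

where $v_0,\dots,v_q$ are orthonormal. Let $\xi_0=\dots=\xi_{N-1}=0$ and $\xi_N=hv_0$. Since $\|\nabla^2\Phi\|_F=\varepsilon\sqrt{2q}$, Step 1.1 in the proof of Theorem 2 gives (A1)–(A4).

Answer all evaluations before the last arrival with $\Phi=0$ and $\nabla\Phi=0$. Choose $v_0$ just before that arrival. Choose $v_j$ after the method has named the $j$th evaluation point of the last feedback phase, and choose the remaining vectors after the output. Take each vector orthogonal to the earlier ones and to the $w$-parts of all points named so far. The dimension permits this.

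The early answers are then correct, and the $j$th answer in the last feedback phase depends only on $v_0,\dots,v_j$. So $v_q$ and $-v_q$ produce the same output $x^N$. The solution is $\bar w=h\sum_j\pi_jv_j$, with $\pi$ as in (16). For one of the two signs the error is at least $h|\pi_q|\ge h\varepsilon^q$. $\square$

*Remark 3.* The instances above depend on $h$, and except in Corollary 2(a) their dimension grows as $h\to0$. They do not exclude higher orders with constants that depend on $n$. For randomized methods, Theorem 2 also bounds the maximal error from below, but we have not proved a matching upper bound for that criterion.
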